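# Minimax Ensemble Forecasting When Experts Enter and Exit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panels of forecasters change over time, so the joint track record needed for optimal combination weights is rarely available. We determine what this costs. A decision maker draws on $N$ experts, at most $k$ of whom report in each of $T$ periods. The benchmark knows the error covariance and re-optimizes the linear pool for every set of respondents. Up to logarithmic factors, the minimax regret is
$$\min\{T,\ N^{1/3}T^{2/3},\ \sqrt{kNT},\ N^2\}.$$
A history nearly linear in $N$ therefore suffices, even if no two experts meet twice, but the $\sqrt T$ rate of fixed panels is lost. The lower bound covers every use of current forecasts. Knowing each expert's accuracy does not improve the rate, whereas knowing how much each pair of experts disagrees is worth a factor $N$ in history length. For bounded pools, an online EM algorithm attains the $\sqrt{NT}$ rate in polynomial time, up to a logarithmic factor.

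## 1. Introduction

Organizations routinely combine the forecasts of several experts. The best weights depend on how the experts' errors move together (Bates and Granger 1969), and estimating this dependence appears to require a common history. In surveys, however, respondents join, skip rounds, return and leave. Common remedies are to discard short records, fill in missing forecasts, or fall back on the simple mean (Capistrán and Timmermann 2009, Lahiri et al. 2017).

Su, Guo and Zhang (2026) propose Regularized Ensemble Forecasting (REF), which needs no common track record. REF combines the dispersion of current forecasts with prior weights built from individual accuracies and one common correlation (Soule et al. 2024). It performs well on the rotating panel of the Survey of Professional Forecasters. Its theoretical guarantee is that it matches the rate of the simple mean for identically distributed experts. This leaves two questions. How close can any method come to the *optimal* combination in a rotating panel? And which kind of information limits it?

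For a fixed pool, the rates of convex aggregation (Tsybakov 2003) correspond to cumulative regret $\min\{\sqrt T,k\}$ up to logarithms. For varying pools, the literature on sleeping experts competes with the best ranking of the experts (Kleinberg et al. 2010), or with one weight vector renormalized on each pool (Freund et al. 1997, Devaine et al. 2013). Both benchmarks order two experts in the same way whoever else is present, which optimal weights need not do. Work on missing covariates restricts how weights depend on the missing pattern (Rostamizadeh et al. 2011), or learns each pattern separately (Ayme et al. 2022). To our knowledge, the minimax rate against the re-optimized pool was not known.

This paper makes three contributions. First, we find that rate for all $N$, $T$ and $k\ge3$, up to logarithms. In the interior of its $T^{2/3}$ regime we find it up to constants. Second, we give a global guarantee for online EM (Cappé and Moulines 2009) under arbitrary participation. Third, we find the rates when accuracies are known, when disagreements are known, and when experts never return.

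Our upper bound represents each expert by a short synthetic history. This idea draws on inner-product compression (Alon and Klartag 2017) and sketched least squares (Pilanci and Wainwright 2015). Our lower bound packs many hard aggregation problems of Tsybakov's type into one covariance matrix, in such a way that they reveal nothing about each other. The closest online results are those of Hazan et al. (2012) and Christiano (2014). They use positive semidefiniteness to predict one matrix entry per period, whereas here a whole submatrix determines the decision.

## 2. Ensemble Forecasting with a Varying Expert Pool

### 2.1. A Framework for Entry and Exit

In period $t$, a nonempty pool $A_t\subseteq\{1,\dots,N\}$ of at most $k$ experts reports forecasts $\mu_{i,t}$ of a quantity $y_t$. The decision maker announces $\hat y_t$ and then observes $y_t$. A *rule* is any method, possibly randomized, of computing $\hat y_t$ from past data and current forecasts. It may depend on $N$, $k$ and $T$.

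The pools are arbitrary and may depend on the past. The errors $e_t=(\mu_{i,t}-y_t)_{i\in A_t}$ have second-moment matrix $\Sigma_{A_t}$, a submatrix of one unknown matrix $\Sigma$. Appendix A.1 states the assumptions, which allow biased, correlated and unbounded errors.

Let $\Delta(A)$ be the set of nonnegative weights on $A$ that sum to one. The smallest mean squared error of a linear pool on $A$, and the excess error of weights $w$, are
$$V(A)=\min_{w\in\Delta(A)}w^\top\Sigma_Aw,\qquad \mathcal E_A(w)=w^\top\Sigma_Aw-V(A).$$
The regret of a rule is
$$\mathrm{Reg}=\sum_{t=1}^T\mathbb E\big[(\hat y_t-y_t)^2-V(A_t)\big].$$
Let $\mathcal R(N,k,T)$ be its infimum over rules of the supremum over processes satisfying Assumptions 1 and 2. Throughout, $c$ and $C$ are positive universal constants whose values may change.

### 2.2. Theoretical Properties

**Theorem 1.** *For all $3\le k\le N$ and $T\ge1$,*
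$$\mathcal R(N,k,T)\ \ge\ c\min\{T,\ N^{1/3}T^{2/3},\ \sqrt{kNT},\ N^2\},\tag{1}$$
$$\mathcal R(N,k,T)\ \le\ C\min\Big\{T,\ (NT^2\log k)^{1/3},\ \sqrt{kNT\log\big(2+\tfrac{T}{kN}\big)},\ N^2\log\big(2+\tfrac T{N^2}\big)\Big\}.\tag{2}$$
*If $0<\nu<1$ and $N\log k\le T\le\min\{Nk^{3-\nu},N^{5/2-\nu}\}$, then*
$$\mathcal R(N,k,T)\asymp(NT^2\log k)^{1/3},\tag{3}$$
*with constants depending only on $\nu$.*

*The upper bound is attained by a linear pool whose weights do not use current forecasts. The lower bounds hold already for i.i.d. Gaussian error vectors and i.i.d. pools drawn independently of the errors.*

The proof is in Appendix A.3. Up to logarithms, an average regret of $\varepsilon$ requires, and is achieved after,
$$N\min\{\varepsilon^{-3},\ k\varepsilon^{-2},\ N\varepsilon^{-1}\}$$
periods. For fixed $k$ and $\varepsilon$, (2) shows that $O(N)$ periods suffice. By then only a vanishing fraction of the pairs of experts can have reported together.

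The theorem also separates combining from selecting. In a large fixed pool both have regret of order $\sqrt T$, up to logarithms. With entry and exit, selecting the best available expert costs about $\sqrt{NT}$ (Kleinberg et al. 2010), while combining costs $N^{1/3}T^{2/3}$.

### 2.3. Illustrative Example: Weights That Depend on Who Else Reports

Let $W,U,X$ be independent $N(0,1/2)$ variables, and let four experts have errors
$$e_1=W+X,\qquad e_2=W-X,\qquad e_3=U-X,\qquad e_4=U+X.$$
The pools $\{1,2,3\}$ and $\{1,2,4\}$ have the same accuracies and the same average correlation. Their optimal weights are $(\frac12,0,\frac12)$ and $(0,\frac12,\frac12)$. Expert 1 is essential in the first pool and useless in the second.

The lower bound enlarges this example. Informally, an occasional respondent devotes a share $\varepsilon$ of its error variance to each of $1/\varepsilon$ teams. Each team has about $1/\varepsilon$ members, and learning which of them offset the respondent takes $\varepsilon^{-2}$ meetings. With order $N$ such respondents, a regret of order $\varepsilon$ per period persists for $N\varepsilon^{-3}$ periods.

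## 3. A Quasi-Bayesian Ensemble

A *policy* $\theta$ assigns weights $w_t^\theta\in\Delta(A_t)$ as a function of $A_1,\dots,A_t$. Starting from a prior $\pi_1=\Pi$ on policies, the decision maker uses the linear pool with weights $\bar w_t=\int w_t^\theta\,d\pi_t(\theta)$. After observing $y_t$, the decision maker updates
$$G_t(\theta)=\frac{(\bar w_t^\top e_t)^2-(e_t^\top w_t^\theta)^2}{24},\qquad d\pi_{t+1}\propto\Big(1+G_t+\frac{G_t^2}{2}\Big)d\pi_t.\tag{4}$$
This is a variant of known aggregation schemes (Audibert 2009, Wintenberger 2017). The polynomial factor, taken from Catoni (2012), accommodates heavy tails.

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $Q$ be a distribution on policies. It may depend on $\Sigma$. It may also depend on the realized pools, provided the law of $w_t^\theta$ under $Q$ is determined by $A_1,\dots,A_t$. Then rule (4) satisfies*
$$\mathrm{Reg}\le48\,\mathbb E\,\mathrm{KL}(Q\|\Pi)+3\sum_{t=1}^T\mathbb E\int\mathcal E_{A_t}(w_t^\theta)\,dQ(\theta).$$

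For Theorem 1, a policy is a synthetic history: an $N\times d$ table of errors with no missing entries. On each pool it uses the weights that this table suggests. Learning a suitable table costs about $Nd$, and using it costs about $\min\{\sqrt{\log k/d},\,k/d\}$ per period. Balancing these costs gives the two middle terms of (2).

## 4. Numerical Implementation

Rule (4) requires a high-dimensional integral. The following alternative stores a single $N\times N$ matrix. Set $K_1=2I$ and fix a step size $\gamma\in(0,1)$. In period $t$, write $K=K_t$ and $A=A_t$.

- **Step 1.** Forecast with weights minimizing $w^\top K_Aw$ over $\Delta(A)$.
- **Step 2.** Observe $y_t$ and set $z=e_t+T^{-1/2}\xi$, where $\xi$ is a fresh standard normal vector.
- **Step 3.** With $L=K_{\cdot A}K_A^{-1}$, set $K_{t+1}=K+\gamma L(zz^\top-K_A)L^\top$.

Here $K_{\cdot A}$ consists of the columns indexed by $A$. Step 3 is the online EM update for a Gaussian working model in which the absent experts' errors are missing data. Each period takes $O(N^2k)$ operations and one convex quadratic program.

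**Theorem 2.** *Under Assumptions 1 and 3, choose $\gamma=a/(1+a)$ with $a=\sqrt{N\log(2T)/(\kappa k^2T)}$. For every participation pattern,*
$$\mathrm{Reg}\le Ck\sqrt{\kappa NT\log(2T)}.$$

The proof is in Appendix A.4. It needs no Gaussian errors, accurate starting point, or bound on the condition number of $\Sigma$. By (1), the bound is optimal up to $\sqrt{\log T}$ when $k\ge3$ and $\kappa$ are fixed and $N\le T\le N^3$.

## 5. Discussion: Accuracy, Disagreement, and Re-entry

Call $\Sigma_{ii}$ the *accuracy* of expert $i$, and call
$$D_{ij}=\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}$$
the *disagreement* between experts $i$ and $j$. The latter is the mean squared difference between their forecasts, so it can be measured on common questions without observing any outcome. Accuracies and disagreements together determine $\Sigma$. We say there is *no re-entry* if each expert reports during a single interval of periods.

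**Theorem 3.** *Let $3\le k\le N$ and $T\geq1$, and let Assumptions 1 and 2 hold.*

*(a) If all accuracies are known, the minimax regret still satisfies (1)–(3).*

*(b) If all disagreements are known, it lies between*
$$c\min\{T^{2/3},\sqrt{kT},N\}\quad\text{and}\quad C\min\{(T^2\log k)^{1/3},\sqrt{kT},N\log(1+T)\}.$$

*(c) If there is no re-entry, it lies between*
$$c\min\{T,\sqrt{NT},kN\}\quad\text{and}\quad C\min\{T,\sqrt{NT\log k},kN\log(1+T)\}.$$

The proof is in Appendix A.5. In the worst case, perfect individual track records do not change the rate. In contrast, $T$ periods with known disagreements give the same average regret, up to logarithms, as $NT$ periods without them. The first two upper bounds in (b) do not involve $N$, so they apply even when every respondent is a newcomer. Part (c) shows that the exponent $2/3$ in Theorem 1 is caused by intermittent participation: one-time entry and exit does not produce it.

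## 6. Conclusions

Near-optimal combination does not require a common track record. It requires a history nearly linear in the number of experts, and the factor $N$ is the cost of learning how they disagree.

Some gaps remain. Outside the range of (3), our bounds can differ by logarithmic factors. We have not attained the optimal dependence on $k$ in polynomial time. The results are worst-case and assume stable second moments, so particular attendance patterns or covariance structures may permit faster learning. We have not evaluated the rules on data.

## A. Appendix

### A.1. Technical Assumptions

Let $\mathbb E_t$ denote expectation given $A_t$ and everything before period $t$, including the rule's earlier randomization.

**Assumption 1.** There is a positive semidefinite $N\times N$ matrix $\Sigma$ with $\Sigma_{ii}\le1$ such that $\mathbb E_t[e_te_t^\top]=\Sigma_{A_t}$ for every $t$.

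**Assumption 2.** For all $t$, $i\in A_t$ and vectors $h$, $\ \mathbb E_t[e_{i,t}^2(h^\top e_t)^2]\le3\,h^\top\Sigma_{A_t}h$.

**Assumption 3.** For some $\kappa\ge3$ and all $t$ and $h$, $\ \mathbb E_t(h^\top e_t)^4\le\kappa(h^\top\Sigma_{A_t}h)^2$.

Assumption 2 holds for errors in $[-1,1]$ and for Gaussian errors. Assumption 3, used only in Theorem 2, implies Assumption 2 after a change of units.

Write $\|h\|_\Sigma^2=h^\top\Sigma_Ah$, and let $w^*$ attain $V(A)$. First-order optimality of $w^*$, together with $\Sigma_{ii}\le1$, gives
$$\|w-w^*\|_\Sigma^2\le\mathcal E_A(w)\le1\qquad\text{for }w\in\Delta(A).\tag{5}$$
A linear pool whose weights $w_t$ are determined by the past and $A_t$ has regret $\sum_t\mathbb E\,\mathcal E_{A_t}(w_t)\le T$. Ties in minimizations are broken lexicographically.

### A.2. Proof of Proposition 1

Fix $t$ and write $w=w_t^\theta$, $\bar w=\bar w_t$ and $\mathcal E=\mathcal E_{A_t}$. Then $24G_t=(\bar w-w)^\top e_t\cdot(\bar w+w)^\top e_t$. Since $(\bar w+w)/2\in\Delta(A_t)$, Jensen's inequality, Assumption 2 and (5) give
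$$\mathbb E_tG_t^2\le\frac{\|\bar w-w\|_\Sigma^2}{48}\le\frac{\mathcal E(\bar w)+\mathcal E(w)}{24},\qquad \mathbb E_tG_t=\frac{\mathcal E(\bar w)-\mathcal E(w)}{24}.\tag{6}$$
Because $\bar w$ is the mean of $w$ under $\pi_t$,
$$\int\mathbb E_tG_t\,d\pi_t=-\frac1{24}\int\|w-\bar w\|_\Sigma^2\,d\pi_t.$$
Let $\phi(x)=1+x+x^2/2>0$. The last two displays imply $\mathbb E_t\int\phi(G_t)\,d\pi_t\le1$. Hence
$$J=\int\prod_t\phi(G_t)\,d\Pi=\prod_t\int\phi(G_t)\,d\pi_t$$
satisfies $\mathbb EJ\le1$, and so $\mathbb E\log J\le0$.

Since $\phi(x)\phi(-x)=1+x^4/4\ge1$, we have $\log\phi(x)\ge-\log\phi(-x)\ge x-x^2/2$. The variational formula for relative entropy therefore gives, on every sample path,
$$\sum_t\int(G_t-G_t^2/2)\,dQ\le\mathrm{KL}(Q\|\Pi)+\log J.$$
By (6), $\mathbb E_t(G_t-G_t^2/2)\ge\{\mathcal E(\bar w)-3\mathcal E(w)\}/48$. The condition on $Q$ allows $\mathbb E_t$ to pass inside the $t$th integral. Taking expectations completes the proof. ∎

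### A.3. Proof of Theorem 1

We need three lemmas. The first controls the error of plug-in weights.

**Lemma 1.** *Let $\hat w$ minimize $w^\top\hat Sw$ over $\Delta(A)$, where $\hat S$ is symmetric.*

*(a) $\mathcal E_A(\hat w)\le2\max_{i,j\in A}|\hat S_{ij}-\Sigma_{ij}|$.*

*(b) Let $S=\Sigma_A+\lambda I$ with $0<\lambda\le1$. If $-\delta S\preceq\hat S-S\preceq\delta S$, then $\mathcal E_A(\hat w)\le8\delta^2+\lambda$.*

*Proof.* Let $S=\Sigma_A+\lambda I$ with $0\le\lambda\le1$, and let $u$ minimize $w^\top Sw$ over $\Delta(A)$. Optimality of $\hat w$ gives
$$x:=\hat w^\top S\hat w-u^\top Su\le\hat w^\top(S-\hat S)\hat w-u^\top(S-\hat S)u.$$
Taking $\lambda=0$ proves (a). For (b), the right side equals $(\hat w-u)^\top(S-\hat S)(\hat w+u)$. We have $\|\hat w-u\|_S^2\le x$ by first-order optimality, and $\|\hat w+u\|_S^2\le8$. Thus $x\le\delta\sqrt{8x}$. Finally, $\mathcal E_A(\hat w)\le x+\lambda$. ∎

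The second lemma concerns a single team. Fix integers $s\ge1$ and $q\ge2$, and let $0<\varepsilon\le1/(2s)$. A *team* has $sq$ members, arranged in $s$ groups of $q$. A *label* $\ell\in\{1,\dots,q\}^s$ marks one member of each group. For member $j$ of group $g$, define
$$b(\ell)_{gj}=\sqrt{\varepsilon/s}\,\big(\mathbb I\{j=\ell_g\}-1/q\big),\qquad p(\ell)_{gj}=\frac1{sq}+b(\ell)_{gj}.$$
Then $p(\ell)$ is a vector of nonnegative weights summing to one. Moreover, $|b(\ell)|^2=\rho:=\varepsilon(1-1/q)\le1/2$ for every label.

Let $X$ be a standard normal vector in $\mathbb R^{sq}$ with each group's mean subtracted. Then $p(\ell)^\top X=b(\ell)^\top X\sim N(0,\rho)$. An *observation* is a pair $(X,Y)$ with
$$Y=U-b(\ell)^\top X,\qquad U\sim N(0,1-\rho)\text{ independent of }X.\tag{7}$$

**Lemma 2.** *Let $\ell$ be uniform. Let $H$ consist of $n$ observations, and let $(X,Y)$ be one more, all independent given $\ell$. Suppose $n$ is independent of the label and the observations, with $\mathbb En\le s\log q/(6\varepsilon)$. Then*
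$$\mathbb E\operatorname{Var}\big(b(\ell)^\top X\mid H,X,Y\big)\ge\varepsilon/12.$$

*Proof.* Let $\ell'$ be a conditionally independent draw from the posterior $\pi$ of $\ell$ given $H$. Fix a group $g$. Data processing and independence of the coordinates of $\ell$ give
$$I(\ell_g;\ell'_g)\le I(\ell_g;H\mid\ell_{-g})\le\mathbb En\cdot\frac{\varepsilon/s}{2(1-\rho)}\le\frac{\log q}6.$$
The middle inequality bounds mutual information by the average divergence from the model in which group $g$'s entries of $b$ are zero.

If $\mathbb P(\ell_g\ne\ell_g')\le1/4$, Fano's inequality would give
$$I(\ell_g;\ell'_g)\ge\log q-\tfrac14\log(q-1)-0.563>\tfrac16\log q.$$
The last step is direct for $q=2$, and follows from $\frac7{12}\log3>0.64$ for $q\ge3$. Hence $\mathbb P(\ell_g\ne\ell'_g)>1/4$ for every $g$. Consequently
$$\zeta:=|b(\ell)-b(\ell')|^2=\frac{2\varepsilon}s\,\#\{g:\ell_g\ne\ell'_g\}$$
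satisfies $\zeta\le1$ and $\mathbb E\zeta\ge\varepsilon/2$.

Now condition on $(H,X)$, which leaves the posterior equal to $\pi$. Put $z_\ell=b(\ell)^\top X$, let $f_\ell$ be the density of $Y$ under label $\ell$, and let $\bar f=\sum_\ell\pi_\ell f_\ell$. Averaged over $Y$, the posterior variance of $z_\ell$ equals
$$\frac12\sum_{\ell,\ell'}\pi_\ell\pi_{\ell'}(z_\ell-z_{\ell'})^2\int\frac{f_\ell f_{\ell'}}{\bar f}.$$
By Cauchy–Schwarz, the integral is at least
$$\Big(\int\sqrt{f_\ell f_{\ell'}}\Big)^2=\exp\Big\{-\frac{(z_\ell-z_{\ell'})^2}{4(1-\rho)}\Big\}\ge e^{-(z_\ell-z_{\ell'})^2/2}.$$
The vector $X$ is independent of $(H,\ell,\ell')$, so $z_\ell-z_{\ell'}$ is conditionally $N(0,\zeta)$. The expected posterior variance is therefore at least $\frac12\mathbb E[\zeta(1+\zeta)^{-3/2}]\ge\mathbb E\zeta/6\ge\varepsilon/12$. ∎

The third lemma places many such problems in one panel.

**Lemma 3.** *Let $M,s\ge1$ and $q\ge2$ be integers with $sq\le k-1$ and $Msq\le2N/3$. Even with known accuracies, i.i.d. Gaussian error vectors and independent i.i.d. pools, the minimax regret is at least*
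$$c\min\{T/M,\ T/s,\ NMs\log q\}.$$

*Proof.* Set $\varepsilon=\min\{1/M,\ 1/(2s),\ NMs\log q/(18T)\}$.

*Construction.* Form $M$ disjoint teams, and call the remaining $N_1\ge N/3$ experts *visitors*. For every visitor $a$ and team $B$, draw an independent uniform label $\ell^{aB}$, fixed over time. In each period, independently draw a copy $X_B$ of $X$ for each team, a variable $W\sim N(0,1-\rho)$, standard normal variables $\xi_a$, and an outcome $y\sim N(0,\tau^2)$. Define the errors by
$$e_j=W+X_{B,j}\quad(j\in B),\qquad e_a=\sqrt{1-M\rho}\,\xi_a-\sum_Bb(\ell^{aB})^\top X_B.$$
Their variances are $2-\rho-1/q$ and $1$, whatever the labels. Halving all variables enforces Assumptions 1 and 2 and divides the regret by four, so we keep the present scale. Each period's pool is $\{a\}\cup B$, with $(a,B)$ drawn independently and uniformly.

*The best forecast given the labels.* Fix a period and its pool. Write $b=b(\ell^{aB})$ and $p=p(\ell^{aB})$. The variable $U=e_a+b^\top X_B$ is $N(0,1-\rho)$ and independent of $(X_B,W)$. Thus $(X_B,e_a)$ is an observation of the form (7), and the law of this period's data depends on no label other than $\ell^{aB}$.

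The team's mean forecast is $\bar\mu_B=y+W$, and the deviations from it reveal $X_B$. Given the labels, the current forecasts are therefore equivalent to $(X_B,\,y+W,\,y+U)$. Consider
$$m=y+\frac{U+W}2=\frac{\mu_a+p^\top\mu_B}2=\frac{\mu_a+\bar\mu_B}2+\frac{b^\top X_B}2.\tag{8}$$
This is a linear pool with mean squared error $v=(1-\rho)/2$, so $V(A_t)\le v$. The pair $(X_B,U-W)$ is independent of $(y,U+W)$. Hence, given the labels, the past and the current forecasts, $y$ has mean $\beta m$ and variance $\beta v$, where $\beta=\tau^2/(\tau^2+v)$. Every rule thus satisfies
$$\mathbb E(\hat y-y)^2=\beta v+\mathbb E(\hat y-\beta m)^2.$$

*The cost of unknown labels.* The first term on the right of (8) is observed. Therefore $\mathbb E(\hat y-\beta m)^2$ is at least $\beta^2/4$ times the expected conditional variance of $b^\top X_B$ given the rule's information.

Revealing the current outcome can only lower this expected variance. Once it is revealed, the only data that bear on $\ell^{aB}$ are the pairs $(X_B,e_a)$ from the current period and from the $n$ earlier periods with the same pool. We have
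$$\mathbb En\le\frac T{N_1M}\le\frac{s\log q}{6\varepsilon}.$$
By Lemma 2, the regret in each period, averaged over labels, is at least $\beta^2\varepsilon/48-(1-\beta)v$. This exceeds $\varepsilon/50$ for large $\tau$. Summing over periods, some fixed choice of labels gives regret at least $T\varepsilon/50$. ∎

**Proof of Theorem 1.**

*Lower bound (1).* Let $r$ be the minimum in (1), and let $x=T/r\ge1$. Choose
$$q=2,\qquad s=\lfloor\min\{x,k/3\}\rfloor,\qquad M=\lfloor\min\{x,N/(3s)\}\rfloor.\tag{9}$$
These integers meet the conditions of Lemma 3, and they satisfy
$$\min\{T/M,T/s\}\ge r,\qquad Ms\ge\tfrac1{12}\min\{x^2,xk,N\}.\tag{10}$$
By the definition of $r$, each of $Nx^2$, $Nxk$ and $N^2$ is at least $r$. Lemma 3 gives (1).

*Lower bound in (3).* Let $x=\{T/(N\log k)\}^{1/3}$, $M=s=\lfloor x\rfloor$ and $q=\lfloor\frac23k^{\nu/3}\rfloor$. In the stated range, $1\le x\le k^{1-\nu/3}$ and $x^2\le N^{1-2\nu/3}$. Hence $sq\le k-1$ and $Msq\le2N/3$.

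For $k$ above a threshold depending on $\nu$, we have $q\ge2$ and $\log q\ge(\nu/6)\log k$. Lemma 3 then gives the claim, because $T/x=Nx^2\log k=(NT^2\log k)^{1/3}$. For smaller $k$ it follows from (1), whose minimum equals $N^{1/3}T^{2/3}$ in this range.

*Upper bound (2).* Any linear pool with weights determined by the past and $A_t$ attains the bound $T$. For the other terms we use two standard facts, obtained from the tail bounds in Vershynin (2018, Theorems 2.8.1 and 4.6.1). Let $\hat S$ be the sample second-moment matrix of $d$ independent $N(0,S)$ vectors of dimension at most $k$, where $S\succ0$ and $S_{ii}\le2$. Then
$$\mathbb E\max_{i,j}|\hat S_{ij}-S_{ij}|\le C\sqrt{\frac{\log k}d}\quad(d\ge\log k),\qquad\mathbb E\|S^{-1/2}\hat SS^{-1/2}-I\|_{\rm op}^2\le\frac{Ck}d\quad(d\ge k).\tag{11}$$

Index policies by $Z\in\mathbb R^{N\times d}$, and fix $0<\lambda\le1$. Under $\Pi$, let the entries of $Z$ be independent $N(0,1+\lambda)$. Under $Q$, let its columns be independent $N(0,S)$ with $S=\Sigma+\lambda I$. Then
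$$\mathrm{KL}(Q\|\Pi)=\frac d2\Big\{\frac{\operatorname{tr}S}{1+\lambda}-N+\log\frac{(1+\lambda)^N}{\det S}\Big\}\le\frac{Nd}2\log\Big(1+\frac1\lambda\Big).$$
Under $Q$, the table $Z$ is independent of the actual data. Thus (11) applies to the rows indexed by each realized pool.

*Case 1.* Take $\lambda=1$, and let policy $Z$ minimize $w^\top(ZZ^\top/d-I)_Aw$ over $\Delta(A)$. By Lemma 1(a) and (11), its mean excess error is at most $C\sqrt{\log k/d}$. For $d<\log k$ the same bound follows from (5). Proposition 1 gives
$$\mathrm{Reg}\le C\big(Nd+T\sqrt{\log k/d}\big).$$
If $T\ge N$, choosing $d=\lceil(T^2\log k/N^2)^{1/3}\rceil$ yields the second term of (2). If $T<N$, that term exceeds $T$.

*Case 2.* Take $d\ge k$ and $\lambda=k/d$, and let policy $Z$ minimize $w^\top(ZZ^\top/d)_Aw$ over $\Delta(A)$. Lemma 1(b), (11) and Proposition 1 give
$$\mathrm{Reg}\le C\big(Nd\log(1+d/k)+Tk/d\big).$$
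If $u=T/(kN)\ge1$, choosing $d=k\lceil\sqrt{u/\log(2+u)}\rceil$ yields the third term. If $u<1$, the bound $T$ suffices.

*Case 3.* For the fourth term we may assume $\eta=N^2/T\le1$. Let $\Pi$ be uniform on symmetric matrices with entries in $\eta\mathbb Z\cap[-1,1]$, each used through its plug-in weights. There are at most $(3/\eta)^{N^2}$ such matrices, and one is within $\eta$ of $\Sigma$ in every entry. Let $Q$ be the point mass at that matrix. Lemma 1(a) and Proposition 1 give $\mathrm{Reg}\le48N^2\log(3/\eta)+6N^2$.

Using the best of these rules proves (2), and with it the upper bound in (3). ∎

### A.4. Proof of Theorem 2

If $a\kappa k>1/8$, then $T\le8\sqrt{\kappa NT\log(2T)}$ and there is nothing to prove. Assume $a\kappa k\le1/8$.

Let $S=\Sigma+I/T$. The vector $z$ in Step 2 satisfies $\mathbb E_tzz^\top=S_A$. Since $\kappa\ge3$, it also satisfies $\mathbb E_t(h^\top z)^4\le\kappa(h^\top S_Ah)^2$. We track the potential
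$$\Psi_t=2\,\mathrm{KL}\big(N(0,S)\,\|\,N(0,K_t)\big)\ge0,\qquad\Psi_1\le N\log(2T).$$

*Reduction to the current pool.* Step 3 can be written as
$$K_{t+1}=(K-LK_AL^\top)+L\{(1-\gamma)K_A+\gamma zz^\top\}L^\top.$$
It replaces the Gaussian marginal on $A$ by one with covariance $(1-\gamma)K_A+\gamma zz^\top$. It leaves the conditional law of the other coordinates unchanged. Hence $K_{t+1}\succ0$. By the chain rule for relative entropy, only the marginal divergence on $A$ changes, as in the analysis of iterative proportional fitting (Csiszár 1975).

Put $n=|A|$, $x=K_A^{-1/2}z$ and $P=\mathbb E_txx^\top=K_A^{-1/2}S_AK_A^{-1/2}$. In these coordinates the marginal covariance changes from $I$ to $(I+axx^\top)/(1+a)$. The Sherman–Morrison formula gives
$$\Psi_{t+1}-\Psi_t=a\operatorname{tr}P-a(1+a)\frac{x^\top Px}{1+a|x|^2}+\log(1+a|x|^2)-n\log(1+a).$$

*Expected decrease.* Let $m_1=\operatorname{tr}P$, $m_2=\operatorname{tr}P^2$ and $F_t=\|P-I\|_{\rm F}^2=m_2-2m_1+n$. In an eigenbasis of $P$, Cauchy–Schwarz and the fourth-moment bound give $\mathbb E_t[|x|^2x^\top Px]\le\kappa m_1m_2$. Since $\mathbb E_tx^\top Px=m_2$, another application of Cauchy–Schwarz gives
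$$\mathbb E_t\frac{x^\top Px}{1+a|x|^2}\ge\frac{m_2^2}{\mathbb E_t[(1+a|x|^2)\,x^\top Px]}\ge\frac{m_2}{1+a\kappa m_1}.$$
Using $u-u^2/2\le\log(1+u)\le u$ for $u\ge0$, we obtain
$$\mathbb E_t(\Psi_{t+1}-\Psi_t)\le a\Big(2m_1-n-\frac{m_2}{1+a\kappa m_1}\Big)+\frac{ka^2}2\le a\,\frac{2a\kappa m_1^2-F_t}{1+a\kappa m_1}+\frac{ka^2}2.$$
Now $m_1\le k+\sqrt{kF_t}$ and $a\kappa k\le1/8$. These imply
$$2a\kappa m_1^2\le4a\kappa k^2+F_t/2,\qquad1+a\kappa m_1\le(9+\sqrt{F_t})/8.$$
Therefore
$$\mathbb E_t(\Psi_{t+1}-\Psi_t)\le-\tfrac25a\min\{F_t,1\}+5\kappa a^2k^2.$$
Summing over $t$ and substituting the value of $a$ yields
$$\sum_t\mathbb E\min\{F_t,1\}\le15k\sqrt{\kappa NT\log(2T)}.\tag{12}$$

*Regret.* If $F_t\le1/4$, the eigenvalues of $P^{-1}$ lie within $2\sqrt{F_t}$ of one. Lemma 1(b), with $\delta=2\sqrt{F_t}$, then bounds the excess error of Step 1 by $32F_t+1/T$. If $F_t>1/4$, the excess error is at most $1\le4\min\{F_t,1\}$. In both cases it is at most $32\min\{F_t,1\}+1/T$, and (12) completes the proof. ∎

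### A.5. Proof of Theorem 3

**Part (a).** Lemma 3 already allows the accuracies to be known, so the proof of Theorem 1 applies unchanged.

**Part (b), upper bound.** Choose points $x_1=0,x_2,\dots,x_N$ in $\mathbb R^N$ with $|x_i-x_j|^2=D_{ij}$. Any vectors in $\mathbb R^N$ with Gram matrix $\Sigma$ have these same distances, so they differ from the $x_i$ by a rigid motion. Hence
$$\Sigma_{ij}=\langle x_i+z^*,x_j+z^*\rangle$$
for an unknown $z^*$ with $|z^*|\le1$. Also $|x_i|\le2$.

Write $x_w=\sum_iw_ix_i$. Let policy $z\in\mathbb R^N$ use the weights $\hat w$ that minimize $|x_w+z|^2$ over $\Delta(A)$. Optimality of $\hat w$ and (5) give
$$\mathcal E_A(\hat w)\le2\langle x_{\hat w}-x_{w^*},z^*-z\rangle,\qquad|x_{\hat w}-x_{w^*}|^2\le\mathcal E_A(\hat w).$$
Let $P_A$ be the orthogonal projection onto the span of $\{x_i:i\in A\}$. It follows that
$$\mathcal E_A(\hat w)\le4\min\Big\{\max_{i\in A}|\langle x_i,z-z^*\rangle|,\ |P_A(z-z^*)|^2\Big\}.$$
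For $d>0$, take $Q=N(z^*,I/d)$ and $\Pi=N(0,(1/d+1/N)I)$. Then $\mathrm{KL}(Q\|\Pi)\le\frac N2\log(1+d/N)\le d/2$. Proposition 1 gives
$$\mathrm{Reg}\le C\Big[N\log(1+d/N)+T\min\big\{\sqrt{\log k/d},\ k/d\big\}\Big].$$
The choices $d=(T^2\log k)^{1/3}$, $d=\sqrt{kT}$ and $d=kT$ give the three bounds.

**Part (b), lower bound.** Modify the construction in Lemma 3 as follows. Give each team a single label $\ell^B$, and set
$$Y=\sqrt{1-M\rho}\,\xi-\sum_Bb(\ell^B)^\top X_B,\qquad e_j=Y+X_{B,j}\quad(j\in B),$$
where $\xi$ is an independent standard normal variable. Experts outside the teams have error $Y$. All variances are at most four, so halving again enforces the assumptions. The disagreements do not depend on the labels. Each period's pool is one uniformly chosen team.

Now $(X_B,Y)$ has the form (7), with $U=Y+b^\top X_B$. Given the labels, the forecasts are equivalent to $(X_B,y+U)$. In place of (8), use
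$$m=y+U=p^\top\mu_B=\bar\mu_B+b^\top X_B,\qquad v=1-\rho.$$
The rest of the proof of Lemma 3 applies with $\mathbb En\le T/M$ and $\varepsilon=\min\{1/M,\,1/(2s),\,Ms\log q/(6T)\}$. It gives regret at least $c\min\{T/M,T/s,Ms\log q\}$.

Let $r=\min\{T^{2/3},\sqrt{kT},N\}$ and $x=T/r$, and choose the parameters by (9). Each of $x^2$, $xk$ and $N$ is at least $r$, so (10) proves the claim.

**Part (c), upper bound.** Without re-entry the pool changes at most $2N$ times, so there are at most $3N$ spells with a constant pool. Let a policy specify, for each of $3N$ spells, a multiset of $d$ positions in $\{1,\dots,k\}$. It averages the pool members in those positions, replacing any nonexistent position by the first. The number of multisets is at most $\min\{k^d,(d+1)^k\}$. Let $\Pi$ be uniform on these policies.

We use Maurey's sampling argument. If $d$ experts are drawn independently from $w^*$, their average has expected excess error
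$$\frac1d\Big\{\sum_iw_i^*\Sigma_{ii}-V(A)\Big\}\le\frac1d.$$
Thus each pool has a multiset with excess error at most $1/d$. Let $Q$ be the point mass at a policy that uses such a multiset, chosen as a function of the pool, in every realized spell. Proposition 1 gives
$$\mathrm{Reg}\le C\big[N\min\{d\log k,\ k\log(1+d)\}+T/d\big].$$
Taking $d=T$ gives the bound $CkN\log(1+T)$. Taking $d=\lceil\sqrt{T/(N\log k)}\rceil$ gives $C\sqrt{NT\log k}$ when $T\ge N\log k$, and otherwise the bound $T$ suffices.

**Part (c), lower bound.** Use the construction in Lemma 3 with $M=1$. The team is always present, and the visitors report one after another, each for at most $\lceil T/N_1\rceil$ consecutive periods. There is no re-entry and $n\le T/N_1$, so the same proof gives regret at least $c\min\{T/s,Ns\log q\}$.

Let $r=\min\{T,\sqrt{NT},kN\}$, $q=2$ and $s=\lfloor\min\{T/r,k/3\}\rfloor$. Then $T/s\ge r$ and $Ns\ge r/6$, which completes the proof. ∎
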